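# Spurious ageing in the regularized Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of covariates $p$ is comparable to the sample size $N$, a ridge penalty can be tuned to offset the inflation of the Cox model's association parameters. We ask what this does to the inferred base hazard rate. We assume uncensored data, correlated Gaussian covariates, a nonzero signal, $p=O(N)$, and any convex penalty that keeps the estimator bounded. We prove that all subsequential limits of Breslow's estimator solve the functional saddle point equation of replica theory, and we analyse this equation without approximation. If the training scores are overfitted and the associations are not shrunk, the ratio of inferred to true base hazard rate increases strictly, from a value below one to infinity. This covers maximum likelihood with $p/N\to\zeta\in(0,1)$. For $p/N\to\zeta>0$ and well-conditioned covariances, it also covers every ridge penalty that gives an unbiased slope. We obtain the exact late-time form of the limit, and show that the usual power-law ansatz is never exact under overfitting. It follows that, in this setting, Breslow's estimator is consistent on some time interval if and only if the association parameters are consistent in prediction norm.

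*Keywords:* Cox proportional hazards, Breslow estimator, overfitting, ridge regularization, frailty

## 1. Introduction

Cox regression [1] reports two objects: a vector of association parameters and a base hazard rate, the latter usually via Breslow's formula [2]. Both are distorted by overfitting when $\zeta=p/N$ is not small. Coolen, Barrett, Paga and Perez-Vicente [3] described this for maximum likelihood (ML) inference with the replica method. Their simulations show inflated associations, together with a base hazard that is too low at early times and too high at late times. Sheikh and Coolen [4] extended the theory to ridge penalties and correlated covariates. They proposed to choose the penalty at which the slope $\kappa$ of inferred against true associations equals one.

This proposal leaves a question open. Does the penalty that repairs the associations also repair the base hazard rate, and if not, does some other penalty?

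There is reason to hope so. A strong penalty leaves part of the true risk unexplained, and unexplained risk, or frailty, makes hazard rates appear to fall with time [5, 6]. This distortion is opposite to the one seen under ML, so an intermediate penalty might balance the two. In linear regression with $p<N$, for instance, the residual variance moves continuously from too small to too large as the ridge penalty grows.

In the replica theory the inferred base hazard obeys a nonlinear functional equation. In [3, 4] its solution is mostly replaced by a variational ansatz, in which the inferred cumulative hazard is a power of the true one. A formal expansion for large times is given in [3]. Later replica studies solved the equation numerically, with censoring [7] and with separable convex penalties [8]. Gaussian comparison inequalities have been applied to the unpenalized association parameters [9] and to piecewise exponential models [10]. We know of no earlier theorem on the shape of the solution.

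In the present paper we answer the question for uncensored data with Gaussian covariates. The limit of Breslow's estimator depends on the penalty and the covariate correlations only through three numbers: the signal $w$ and noise $v$ in the estimator, and an overfitting parameter $\tau$ (Theorem 1). Let $S>0$ denote the true signal strength, so that $\kappa=w/S$. For $\tau>0$ we prove the following.

- If $\kappa\ge1$, a constant true hazard rate is inferred to be strictly increasing (Theorem 2). We call this *spurious ageing*.
- At late times the ratio of inferred to true hazard rate tends to $\infty$, $1$ or $0$, according to the sign of $\tau-S(S-w)$ (Theorem 3). Overfitting and frailty can thus cancel asymptotically, but only with shrunk associations.
- They never cancel on a time interval, and the variational ansatz is never exact (Theorem 4).

Section 4 applies these results to general convex penalties, ML and ridge regression. The arguments that concern finite $N$ are in the appendices.

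## 2. The base hazard rate in regularized Cox regression

### 2.1. Definitions

We observe independent pairs $(t_i,\mathbf z_i)$, $i=1,\dots,N$, without censoring. The covariates are $\mathbf z_i\sim\mathcal N(0,A)$, with $A$ a positive definite $p\times p$ matrix, and they form the rows of $Z$. The hazard rate of sample $i$ is $\lambda^0(t)e^{\beta^0\cdot\mathbf z_i}$. Here $\lambda^0$ is positive and continuous, and its integral $\Lambda^0$ increases from $0$ to $\infty$. Throughout, $p/N$ is bounded, $\beta^0$ is deterministic, and
$$S_N^2=\beta^0\cdot A\beta^0\to S^2\in(0,\infty).$$
Our $S$ is the $\tilde S$ of [4].

For a vector of risk scores $x\in\mathbb R^N$, the Cox loss and the Breslow curve are
$$\ell_N(x)=\frac1N\sum_i\Big[\log\Big(\frac1N\sum_{j:\,t_j\ge t_i}e^{x_j}\Big)-x_i\Big],\qquad \hat\Lambda_x(t)=\sum_{i:\,t_i\le t}\Big(\sum_{j:\,t_j\ge t_i}e^{x_j}\Big)^{-1}.$$
Let $r_N:\mathbb R^p\to\mathbb R$ be a deterministic convex penalty. Let $\hat\beta$ minimize $\ell_N(Z\beta)+r_N(\beta)$, and put $\hat\Lambda=\hat\Lambda_{Z\hat\beta}$. Our only condition on the penalty is

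**(B)** There is a constant $C$ such that, with probability tending to one, $\hat\beta$ exists and $\hat\beta\cdot A\hat\beta\le C$.

The signal and noise in the estimator are
$$\hat w=\beta^0\cdot A\hat\beta/S_N,\qquad \hat v=(\hat\beta\cdot A\hat\beta-\hat w^2)^{1/2}.$$

The estimators commute with increasing changes of time, so we take $\Lambda^0(t)=t$ from now on. If $\hat\Lambda\to\Lambda$ in these units and $\lambda=\Lambda'$, then $\lambda(\Lambda^0(t))$ is the ratio of inferred to true base hazard rate in the original units. Perfect inference means $\lambda\equiv1$.

### 2.2. Functional saddle point equation

Let $y,g$ be standard Gaussian and $Y$ unit exponential, all independent. Put
$$X=Sy,\qquad T=Ye^{-X},\qquad \xi=wy+vg,\qquad \kappa=w/S .$$
Thus $X$ is a true risk score, $T$ is its event time, and $\xi$ is the inferred score of a sample not used in training. The density of $T$ is $f(t)=\mathbb E\,e^{X-te^X}$, and we write $\bar F(t)=\mathbb P(T\ge t)$.

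For a random score $x$ define
$$R_x(t)=\mathbb E[e^x1_{T\ge t}],\qquad \Lambda_x(t)=\int_0^t\frac{f(u)}{R_x(u)}\,du,\qquad m_x=\Lambda_x(T)e^x-1 .$$
If $R_x$ is finite on $(0,\infty)$, Fubini's theorem gives
$$\mathbb E\,m_x=0,\qquad \mathbb E[m_x1_{T\ge t}]=\Lambda_x(t)R_x(t)>0\quad(t>0).\tag{2.1}$$

For $w\in\mathbb R$ and $v,\tau\ge0$, the functional saddle point equation is
$$x=\xi+\tau-\tau\Lambda(T)e^x,\qquad \Lambda=\Lambda_x .\tag{2.2}$$
Solving the first relation with Lambert's $W$-function turns (2.2) into the equation of [3, 4], with $\tau=\tilde u^2$. Writing $m=m_x$, we have $x=\xi-\tau m$. So $\tau$ measures how far a training score is pulled towards its own event time, and we speak of overfitting when $\tau>0$.

**Theorem 1.** *Assume (B). Every subsequence has a further subsequence, and constants $w\in\mathbb R$ and $v,\tau\ge0$, along which*
$$\hat w\to w,\qquad \hat v\to v,\qquad \hat\Lambda(t)\to\Lambda(t)\quad\text{for all }t>0$$
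*in probability. Here $\Lambda$ is the unique solution of (2.2). If $v=0$ then $\tau=0$.*

We call such a triple $(w,v,\tau)$ a *limit point*. Subsequences are needed because $A$, $\beta^0$ and $r_N$ may vary freely with $N$. The proof is in Appendix A. It uses Section 3, which concerns (2.2) alone.

## 3. Analysis of the functional saddle point equation

### 3.1. Existence and uniqueness

For $\tau=0$ we have $x=\xi$, and the solution is explicit:
$$\lambda(t)=e^{-v^2/2}\,\frac{\mathbb E\,e^{X-te^X}}{\mathbb E\,e^{\kappa X-te^X}} .\tag{3.1}$$

Let $\tau>0$. Given a nondecreasing $\Lambda\ge0$, the first relation in (2.2) defines a unique $x[\Lambda]\le\xi+\tau$. This score decreases with $\Lambda(T)$, while $\Lambda(T)e^x$ increases strictly and without bound. The map $\Lambda\mapsto\Lambda_{x[\Lambda]}$ therefore preserves order, and its iterates $\Lambda_n$, started from zero, increase.

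By (2.1),
$$\mathbb E[\Lambda_n(T)e^{x[\Lambda_n]}]\le\mathbb E[\Lambda_{n+1}(T)e^{x[\Lambda_n]}]=1 .$$
Hence $\Lambda=\lim\Lambda_n$ is finite everywhere, and it solves (2.2) by monotone convergence. Any other solution dominates every $\Lambda_n$, and so dominates $\Lambda$. All solutions satisfy $\mathbb E[\Lambda(T)e^x]=1$, so strict monotonicity forces equality.

For every $\tau\ge0$, the rate $\lambda=f/R_x$ is continuous and positive on $[0,\infty)$, with
$$\lambda(0)=\mathbb Ee^X/\mathbb Ee^x\in(0,\infty).\tag{3.2}$$

### 3.2. Monotonicity of the inferred hazard rate

Let $Q_{a,t}$ be the law of $X$ reweighted by $e^{aX-te^X}$. For $t'>t$, the likelihood ratio of $Q_{a,t'}$ to $Q_{a,t}$ is strictly decreasing in $X$. On the other hand, $G=X+\log t$ has density proportional to
$$\exp\big[-(G-\log t)^2/2S^2+aG-e^G\big],$$
for which the corresponding likelihood ratio is strictly increasing. If we realize all $Q_{a,t}$ through their quantile functions, we obtain a single coupling in which
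$$X\text{ decreases strictly with }t,\qquad te^X\text{ increases strictly with }t.\tag{3.3}$$
In words, later events belong to samples that have lower risk and have also been luckier.

**Lemma 1.** *Let $\tau,\kappa>0$ and $\alpha=\min(\kappa,1)$. Then $t^{1-\alpha}\lambda(t)$ and $\Lambda(t)/t^\alpha$ are strictly increasing.*

*Proof.* Suppose that $c(u)=\Lambda_n(u)/u^\alpha$ is nondecreasing, as it is for the initial iterate. On $\{T=u\}$ the variable $d=x[\Lambda_n]-\alpha X$ solves
$$d+\tau c(u)(ue^X)^\alpha e^d=(\kappa-\alpha)X+vg+\tau .\tag{3.4}$$
In the coupling (3.3), with $g$ fixed, the coefficient of $e^d$ is nondecreasing in $u$ and the right-hand side is nonincreasing. Hence $B(u)=\mathbb E_{Q_{\alpha+1,u}}e^d$, with $g$ also averaged out, is nonincreasing. Now
$$R_{x[\Lambda_n]}(t)=\int_t^\infty B(u)\,\mathbb E\,e^{(\alpha+1)X-ue^X}du=\bar B(t)\,\mathbb E\,e^{\alpha X-te^X}.$$
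Here $\bar B(t)$ is the average of $B$ over $[t,\infty)$ with respect to a fixed weight, so it too is nonincreasing. By (3.3),
$$t^{1-\alpha}\Lambda_{n+1}'(t)=\frac{\mathbb E_{Q_{\alpha,t}}(te^X)^{1-\alpha}}{\bar B(t)}$$
is nondecreasing. The same then holds for
$$\frac{\Lambda_{n+1}(t)}{t^\alpha}=\int_0^1u^{\alpha-1}\,(ut)^{1-\alpha}\Lambda_{n+1}'(ut)\,du .$$
By induction, $\Lambda(t)/t^\alpha$ is nondecreasing. Apply the argument once more, to $\Lambda$ itself. Since now $c>0$, the functions $B$ and $\bar B$ decrease strictly, and the claim follows. ∎

**Theorem 2.** *If $\tau>0$ and $\kappa\ge1$, then $\lambda$ is strictly increasing, $\lambda(0)<1$ and $\lambda(\infty)=\infty$. In particular $\Lambda$ is strictly convex, and each of $\lambda(t)-1$ and $\Lambda(t)-t$ changes sign exactly once on $(0,\infty)$, from negative to positive.*

*Proof.* Monotonicity is Lemma 1 with $\alpha=1$, and $\lambda(\infty)=\infty$ follows from Theorem 3 below. For the value at zero, write (3.4) in terms of the independent variables $X,Y,g$:
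$$d+\tau c(Ye^{-X})\,Ye^d=(\kappa-1)X+vg+\tau,\qquad c(t)=\Lambda(t)/t .$$
At fixed $(Y,g)$, the solution $d=x-X$ increases strictly with $X$. Also $\mathbb Ed=-\tau\mathbb Em=0$. Chebyshev's association inequality and Jensen's inequality give
$$\mathbb Ee^x>\mathbb Ee^X\,\mathbb Ee^d\ge\mathbb Ee^X .$$
So $\lambda(0)<1$ by (3.2). ∎

For shrunk associations we will need a different consequence of Lemma 1:
$$\mathbb E[my]<0\qquad\text{if }\tau>0\text{ and }\kappa\le1.\tag{3.5}$$
Indeed, $m$ is a strictly increasing function of
$$\log\Lambda(T)+\xi=\log[\Lambda(T)/T^\kappa]+\kappa\log Y+vg .$$
The ratio $\Lambda(t)/t^\kappa$ increases strictly, by Lemma 1 if $\kappa>0$ and trivially otherwise. So $m$ decreases strictly with $y$ at fixed $(Y,g)$, which gives (3.5).

### 3.3. The limit $t\to\infty$

**Theorem 3.** *Let $\tau>0$, and let $\rho$ be the positive root of $\rho(\rho-\kappa)=\tau/S^2$. As $t\to\infty$,*
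$$\Lambda(t)\sim\frac{e^{(\rho-1)(\rho-\kappa)/\rho}}{\rho}\;t^\rho\Big(\frac{S^2}{\log t}\Big)^{\rho-1},\qquad \frac{t\lambda(t)}{\Lambda(t)}\to\rho .\tag{3.6}$$
*Consequently $\lambda(t)$ tends to $\infty$, $1$ or $0$ according as $\tau-S(S-w)$ is positive, zero or negative.*

The exponent and the logarithmic correction go back to the formal ML expansion of [3]. We prove them for all parameter values and determine the prefactor. The prefactor does not involve $v$, and it equals one when $\rho=1$.

*Proof.* Put $s=\log t$ and $\psi(s)=\log\Lambda(e^s)$. Let $P(s)$ be the density of $\log T$, and let $\mathbb E_s$ denote expectation given $\log T=s$. Define $\Omega(a)>0$ by
$$\tau\Omega+\log\Omega=a+\tau,$$
so that $m=\Omega(\psi(\log T)+\xi)-1$. The function $\Omega$ increases, $\Omega(a)\sim a/\tau$ as $a\to\infty$, and $(\log\Omega)'=1/(1+\tau\Omega)$.

*Conditional moments.* Given $\log T=s$, the variable $G=\log Y=s+X$ has density $e^{-H}$, where
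$$H(G)=(G-s)^2/2S^2-G+e^G+\text{const}.$$
Since $H''\ge S^{-2}$, the centred variable $G-\mathbb E_sG$ is sub-Gaussian uniformly in $s$. The same then holds for $\xi-\mathbb E_s\xi$.

Put $n(s)=\mathbb E_se^G-1$. Differentiating $P(s)=\mathbb E\,e^{s+X-e^{s+X}}$, and using $\mathbb E_sH'=0$, gives
$$P'=-nP,\qquad \mathbb E_sX=-S^2n .\tag{3.7}$$
Integration by parts gives $\mathrm{Cov}_s(e^G,\,G/S^2+e^G)=n+1$, so $\mathrm{Var}_s\,e^G\le n+1$. By Jensen's inequality $s-S^2n=\mathbb E_sG\le\log(n+1)$, so $n\to\infty$.

It follows that $G-\log n\to0$ in probability. By the sub-Gaussian bound this also holds in mean. Therefore
$$S^2n=s-\log(s/S^2)+o(1).\tag{3.8}$$

*A comparison principle.* The second identity in (2.1) reads
$$\frac{P(s)}{\psi'(s)}=\int_s^\infty P(s')\big[\mathbb E_{s'}\Omega(\psi(s')+\xi)-1\big]ds' .\tag{3.9}$$
Hence $\psi$ is $C^2$, $P/\psi'\to0$, and $\mathcal D[\psi]=0$, where
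$$\begin{aligned}\mathcal D[\phi]&=\frac\tau P\Big(\frac P{\phi'}\Big)'+\tau\big[\mathbb E_s\Omega(\phi+\xi)-1\big]\\&=\phi-\kappa S^2n-\frac{\tau n}{\phi'}-\frac{\tau\phi''}{\phi'^2}-\mathbb E_s\log\Omega(\phi+\xi).\end{aligned}\tag{3.10}$$

Suppose that $\phi$ is $C^2$ on $[s_0,\infty)$, with $\inf\phi'>0$, $\mathcal D[\phi]\ge0$ and $\phi(s_0)\ge\psi(s_0)$. We claim that $\phi\ge\psi$ on $[s_0,\infty)$.

If not, take a maximal interval on which $\psi>\phi$. By the first line of (3.10), $P/\psi'-P/\phi'$ decreases strictly there. But this function is $\le0$ at the left endpoint. It is $\ge0$ at a finite right endpoint, and it tends to $0$ at infinity. This is a contradiction. The same argument shows that $\mathcal D[\phi]\le0$ and $\phi(s_0)\le\psi(s_0)$ imply $\phi\le\psi$.

*Barriers.* Put $\chi=\tau/(\rho S)^2=(\rho-\kappa)/\rho>0$ and
$$\phi_*(s)=\rho s-(\rho-1)\log(s/S^2)+\chi(\rho-1)-\log\rho .$$
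Let $\phi=\phi_*+\delta$, where $\delta$, $s\delta'$ and $s^2\delta''$ are bounded by a fixed constant. Then $\phi+\xi$ has conditional mean $(\rho-\kappa)s+o(s)$ and uniformly sub-Gaussian fluctuations. Hence
$$\mathbb E_s\log\Omega(\phi+\xi)=\log\frac{s}{\rho S^2}+o(1).$$
Expanding $1/\phi'$ and using (3.8) gives
$$\kappa S^2n+\frac{\tau n}{\phi'}=\rho s-\rho\log(s/S^2)+\chi(\rho-1-s\delta')+o(1).$$
Since $\phi''=O(s^{-2})$, we find, uniformly over such $\delta$,
$$\mathcal D[\phi_*+\delta]=\delta+\chi s\delta'+o(1).\tag{3.11}$$

Thus $\pm\mathcal D[\phi_*\pm1]>0$ on some half-line. Adding a positive constant to $\phi$ increases $\mathcal D[\phi]$, so $\pm\mathcal D[\phi_*\pm C]>0$ on the same half-line for all $C\ge1$. Comparison gives $|\psi-\phi_*|\le C$ there, for some $C$.

Next fix $\epsilon>0$ and take $\delta=\pm[\epsilon+C(s_0/s)^{1/\chi}]$ on $[s_0,\infty)$. The right-hand side of (3.11) is then $\pm\epsilon+o(1)$. For large $s_0$, comparison gives $\limsup|\psi-\phi_*|\le\epsilon$. This proves the first part of (3.6).

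The bracket in (3.9) is now asymptotic to $n/\rho$, and $\int_s^\infty nP=P(s)$ by (3.7). Hence $\psi'\to\rho$. Finally, $\rho-1$ has the sign of $\tau/S^2-(1-\kappa)$. ∎

### 3.4. Status of the variational approximation

In our time units the ansatz of [3, 4] is $\Lambda(t)=kt^\nu$. It includes perfect inference as the case $k=\nu=1$.

**Theorem 4.** *If the solution of (2.2) equals $kt^\nu$ on some open interval, then $\tau=0$, $\kappa=1$ and $\Lambda(t)=e^{-v^2/2}t$ for all $t$.*

*Proof.* We first show that $\Lambda$ is real analytic on $(0,\infty)$. For $\tau=0$ this is clear from (3.1). For $\tau>0$, the function $\Omega(a)=\tau^{-1}W(\tau e^{a+\tau})$ is analytic, with at most linear growth, in the strip $|\mathrm{Im}\,a|<\pi$. So
$$P(s)\,\mathbb E_s\Omega(\phi+\xi)=\mathbb E\big[e^{s+X-e^{s+X}}\Omega(\phi+\xi)\big]$$
is analytic in $(s,\phi)$. The equation $\mathcal D[\psi]=0$ is then an analytic differential equation, and its solution $\psi$ is analytic.

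Thus $\Lambda(t)=kt^\nu$ for all $t$, and (3.2) forces $\nu=1$. If $\tau=0$, then (3.1) says $\lambda(t)=e^{-v^2/2}\mathbb E_{Q_{\kappa,t}}e^{(1-\kappa)X}$. By (3.3) this is constant only for $\kappa=1$, which gives the stated conclusion.

Suppose that $\tau>0$. Theorem 3 forces $\rho=1$ and $k=1$, so $\psi(s)=s$ and $\tau=S^2(1-\kappa)$. With (3.7), the two lines of (3.10) become
$$\mathbb E_s\Omega(s+\xi)=\mathbb E_se^G,\qquad \mathbb E_s\log\Omega(s+\xi)=\mathbb E_sG .$$
So the Jensen gap $\Gamma(U)=\log\mathbb E_sU-\mathbb E_s\log U$ takes the same value for $U=\Omega(s+\xi)$ and for $U=e^G$. We show that this fails for large $s$.

The variable $a=s+\xi$ has conditional mean $\bar a\sim(1-\kappa)s\to\infty$. Put $D=\log\Omega(a)-\log\Omega(\bar a)$. Then $|D|\le|a-\bar a|$ always, and $|D|\le C|a-\bar a|/s$ when $a\ge\bar a/2$. By the sub-Gaussian bound,
$$\Gamma(\Omega(s+\xi))\le\mathbb E_s[e^D-1-D]\le\mathbb E_s[D^2e^{|D|}]=O(s^{-2}).$$

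On the other hand, the density of $G$ is bounded by
$$\mathbb E_s|H'|\le(\mathbb E_sH'^2)^{1/2}=(\mathbb E_sH'')^{1/2}=O(s^{1/2}).$$
So $\tilde D=G-\log\mathbb E_se^G$ satisfies $|\tilde D|\ge cs^{-1/2}$ with probability at least $1/2$, for some $c>0$. Hence
$$\Gamma(e^G)=\mathbb E_s[e^{\tilde D}-1-\tilde D]\ge c'/s$$
with $c'>0$, a contradiction. ∎

## 4. Application to regression protocols

### 4.1. General convex penalties

**Corollary.** *Under the assumptions of Section 2.1, including (B), the following are equivalent, with all limits in probability:*

1. *$\hat\Lambda(t)\to\Lambda^0(t)$ for all $t$ in some open interval;*
2. *$\hat\Lambda(t)\to\Lambda^0(t)$ for all $t$;*
3. *$(\hat\beta-\beta^0)\cdot A(\hat\beta-\beta^0)\to0$.*

*Proof.* The quantity in statement 3 equals $(\hat w-S_N)^2+\hat v^2$. Under statement 1, Theorems 1 and 4 show that every limit point has $w=S$ and $v=0$, which gives statement 3. Under statement 3, every limit point is $(S,0,0)$. Then (3.1) gives statement 2, which trivially implies statement 1. ∎

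Errors in the association parameters therefore cannot cancel in Breslow's formula. This holds even if the penalty is designed with knowledge of $A$ and $\beta^0$.

### 4.2. Maximum likelihood and ridge regression

We use the normalization of [4], namely $r_N(\beta)=\eta\,(p/N)|\beta|^2$.

**Theorem 5.** *Let $p/N\to\zeta>0$.*

*(i) If $\eta=0$ and $\zeta<1$, then (B) holds, and every limit point has $\tau>0$ and $\kappa\ge1$.*

*(ii) If $\eta>0$ and the eigenvalues of $A$ stay in a fixed compact subset of $(0,\infty)$, then (B) holds and every limit point has $\tau>0$. For all sufficiently large $\eta$, every limit point has $\tau<S(S-w)$.*

The proof is in Appendix B. Part (i) and Theorem 2 establish the pattern seen in the simulations of [3], for every $\zeta\in(0,1)$ and $S>0$. They also show that it arises from a single crossing of a strictly increasing hazard ratio.

Part (ii) and Theorem 4 show that no ridge penalty gives the correct base hazard. Whenever $\eta$ achieves the unbiased slope $\kappa=1$ sought in [4], Theorem 2 applies. A constant hazard rate is then inferred to be strictly increasing, and the cumulative hazard has late-time exponent
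$$\rho=\tfrac12\Big(1+\sqrt{1+4\tau/S^2}\Big)>1 .$$
Strong penalties instead give $\rho<1$, as for frailty. A correct late-time hazard requires $\kappa=1-\tau/S^2$, which is incompatible with an unbiased slope.

## 5. Discussion

Removing the bias of the association parameters does not remove the bias of the base hazard rate. In the setting studied here, an unbiased slope together with overfitted training scores always produces apparent ageing. The frailty introduced by further shrinkage can offset this as $t\to\infty$, but not on any time interval. This matters whenever the time dependence of a hazard is itself interpreted, for instance as evidence of disease progression.

The analysis also shows what the tuning $\kappa=1$ does achieve. If Breslow's formula is evaluated on an independent sample of the same size, its limit is (3.1), by Lemma A2 with $q=0$. That limit is proportional to the true hazard precisely when $\kappa=1$, and the constant is then $e^{-v^2/2}$. The ageing at the unbiased penalty is thus due entirely to reusing the training scores. Our negative result concerns Breslow's formula with those scores, and does not exclude corrected estimators such as that of [7].

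The late-time statements take $N\to\infty$ before $t\to\infty$. Theorem 4 is qualitative, so it is compatible with the good numerical accuracy of the ansatz in [3, 4]. We have not addressed the existence or uniqueness of ridge penalties with $\kappa=1$ or with $\rho=1$, nor classified the shape of $\lambda$ at intermediate times for $\kappa<1$. Censoring and non-Gaussian covariates also remain to be treated.

## Appendix A. Self-averaging of the Breslow estimator

### A.1. A variational problem

Let $\|\cdot\|$ be the $L^2$ norm on any probability space carrying $(T,y,g)$, and put $\mathcal L(x)=\mathbb E[\log R_x(T)-x]$. The Jensen and Cauchy–Schwarz inequalities give
$$\log R_x(t)\ge\log\bar F(t)-\|x\|\,\bar F(t)^{-1/2}.\tag{A.1}$$
The functional $\mathcal L$ is convex by Hölder's inequality. It is lower semicontinuous by (A.1) and Fatou's lemma, and hence weakly so. For $\theta=(w,v,q)$ with $v,q\ge0$, the minimum
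$$L(\theta)=\min\{\mathcal L(x):\ \|x-\xi\|\le q\}$$
is therefore attained. It is finite because $\mathcal L(\xi)<\infty$.

**Lemma A1.** *The minimizer is unique. It is the score in (2.2) for some $\tau$, with $\tau>0$ if and only if $q>0$. The function $L$ is strictly convex, nondecreasing in $v$, and strictly decreasing in $q$.*

*Proof.* For $q=0$ we have $x=\xi$ and $\tau=0$. Let $q>0$, and let $x$ be a minimizer. The derivative of $\mathcal L$ at $x$ in a bounded direction $h$ is $\mathbb E[hm_x]$. Since $m_x\ne0$ by (2.1), the constraint is active. Moreover $\mathbb E[hm_x]\ge0$ for every bounded $h$ with $\mathbb E[h(x-\xi)]<0$. Hence $x-\xi=-\tau m_x$ for some $\tau>0$. This is (2.2), and $q=\tau\|m_x\|$. In particular, minimizers have mean zero and are functions of $(T,y,g)$, so the choice of probability space is immaterial.

Convexity of $L$ is inherited from $\mathcal L$. Suppose that $L$ is affine between $\theta$ and $\theta'$, where we allow $\theta=\theta'$. Let $x$ and $x'$ be corresponding minimizers. Then $R_{(x+x')/2}^2=R_xR_{x'}$ almost everywhere, so $x-x'$ is constant, and hence zero. It follows that
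$$(\tau-\tau')m_x=\xi-\xi' .$$
The left-hand side is bounded on one side, since $m_x\ge-1$. The right-hand side is a centred Gaussian variable. So both vanish, and $\theta=\theta'$ and $\tau=\tau'$. This proves uniqueness and strict convexity.

The function $L$ extends to a convex even function of $v$, so it is nondecreasing for $v\ge0$. It decreases strictly in $q$ because the constraint is always active. ∎

We write $\Lambda_\theta$ for the corresponding solution of (2.2).

### A.2. Passage to the limit

Let $(Y_i,y_i,g_i)$ be independent copies of $(Y,y,g)$, and put $t_i=Y_ie^{-S_Ny_i}$. With $\|x\|_N^2=N^{-1}\sum_ix_i^2$, define
$$L_N(\theta)=\min\{\ell_N(x):\ \|x-w\mathbf y-v\mathbf g\|_N\le q\}.$$

**Lemma A2.** *Almost surely the following holds for every sequence $\theta_N\to\theta$, also along subsequences. We have $L_N(\theta_N)\to L(\theta)$. If $x^N$ is feasible for $\theta_N$ and $\limsup\ell_N(x^N)\le L(\theta)$, then $\hat\Lambda_{x^N}(t)\to\Lambda_\theta(t)$ for all $t$.*

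In particular, $L$ is continuous and $L_N\to L$ uniformly on compact sets.

*Proof.* Almost surely, the empirical law of $(t_i,y_i,g_i)$ converges weakly to that of $(T,y,g)$. The empirical means of $(\log t_i)^4$ and of $e^{a(|y_i|+|g_i|)}$, for every $a$, also stay bounded. We work on this event.

For $u\in(0,1)$, let $R_N(u)$ be $N^{-1}$ times the sum of $e^{x_j^N}$ over the $\lceil uN\rceil$ samples with the latest events. Let $u_N(t)$ be the fraction of samples with $t_i>t$. Then
$$\ell_N(x^N)=\int_0^1\log R_N(u)\,du-\frac1N\sum_ix_i^N,\qquad \hat\Lambda_{x^N}(t)=\int_{u_N(t)}^1\frac{du}{R_N(u)} .\tag{A.2}$$
As in (A.1),
$$\log R_N(u)\ge\log u-\|x^N\|_N\,u^{-1/2}.\tag{A.3}$$

*Lower bound.* Feasible $x^N$ have bounded norm. Along a subsequence, the empirical law of $(t_i,y_i,g_i,x_i^N)$ therefore converges to that of some $(T,y,g,x)$. We have $\|x-\xi\|\le q$, and the mean of $x^N$ tends to $\mathbb Ex$. By the portmanteau theorem,
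$$\liminf R_N(u)\ge R(u):=R_x(\bar F^{-1}(u)).$$
Fatou's lemma and (A.3) give $\liminf\ell_N(x^N)\ge\mathcal L(x)\ge L(\theta)$.

*Equality.* If $\limsup\ell_N(x^N)\le L(\theta)$, then $x$ is the minimizer of Lemma A1, and $\int\log R_N\to\int\log R$. The positive part of $\log R-\log R_N$ tends to zero by dominated convergence, so $\log R_N\to\log R$ in $L^1(0,1)$. These functions are monotone and the limit is continuous, so the convergence is pointwise. The second formula in (A.2) now gives $\hat\Lambda_{x^N}(t)\to\Lambda_\theta(t)$ by dominated convergence.

*Upper bound.* For $q>0$, the function $m=m(T,y,g)$ is continuous. By Theorem 3 it satisfies
$$-1\le m\le C(1+|\log T|+|y|+|g|).$$
So the vector $\mathbf m$ with entries $m(t_i,y_i,g_i)$ has $\|\mathbf m\|_N\to\|m\|$. Take
$$x^N=w_N\mathbf y+v_N\mathbf g-q_N\mathbf m/\|\mathbf m\|_N,$$
omitting the last term if $q=0$. This vector is feasible, and $x_i^N\le C(1+|y_i|+|g_i|)$. Hence $R_N$ is uniformly bounded and converges pointwise to $R$. By (A.3) and dominated convergence, $\ell_N(x^N)\to L(\theta)$. ∎

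### A.3. Proof of Theorem 1

Put $b=A^{1/2}\beta$ and $e=A^{1/2}\beta^0/S_N$. Write
$$w(b)=b\cdot e,\qquad b_\perp=b-w(b)e,\qquad v(b)=|b_\perp| .$$
Then $Z\beta=w(b)\mathbf y+\tilde Zb_\perp$, where $\tilde Z$ is a standard Gaussian matrix on $e^\perp$, independent of $(t_i,y_i)_{i\le N}$.

Let $\mathcal B$ be the ball $|b|\le K$, with $K\ge\sqrt C+1$ for the constant $C$ in (B). Regard the penalty as a function $r(b)$, shifted so that $\min_{\mathcal B}r=0$. We prove the assertion simultaneously for all minimizers over $\mathcal B$, for any fixed $K$.

*Step 1: Gaussian comparison.* Let $h$ be an independent standard Gaussian vector in $e^\perp$, and put $q_h(b)=h\cdot b_\perp/\sqrt N$. For compact $\mathcal K\subset\mathcal B\times\mathbb R^N$, define two minima of $\ell_N(x)+r(b)$ over $(b,x)\in\mathcal K$:

- $\Phi(\mathcal K)$, subject to $x=w(b)\mathbf y+\tilde Zb_\perp$;
- $\Phi'(\mathcal K)$, subject to $\|x-w(b)\mathbf y-v(b)\mathbf g\|_N\le q_h(b)$.

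Empty minima equal $+\infty$.

The convex Gaussian min-max theorem [11, 12] concerns $\min\max\,[u\cdot\tilde Zb_\perp+\Upsilon(b,x,u)]$ over compact sets, with $\Upsilon$ continuous. It compares this with the same expression in which $u\cdot\tilde Zb_\perp$ is replaced by $|b_\perp|\,\mathbf g\cdot u-|u|\,h\cdot b_\perp$. Lower tail probabilities of the first are at most twice those of the second. The same holds for upper tails if the sets are convex and $\Upsilon$ is convex-concave.

Apply this conditionally on $(t_i,y_i)_{i\le N}$, with $\Upsilon=\ell_N(x)+r(b)+u\cdot(w(b)\mathbf y-x)$ and $|u|\le M$. As $M\to\infty$, the two values increase to $\Phi(\mathcal K)$ and $\Phi'(\mathcal K)$, by compactness. For $c<c'$ we obtain
$$\mathbb P(\Phi\le c)\le2\,\mathbb P(\Phi'\le c'),\qquad \mathbb P(\Phi\ge c')\le2\,\mathbb P(\Phi'\ge c),\tag{A.4}$$
the second inequality for convex $\mathcal K$.

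Since $p/N$ is bounded, there is a constant $K'\ge1$ with the following property. With probability tending to one, $q_h\le K'$ on $\mathcal B$, and the feasible points of both problems lie in $\mathcal K_0=\mathcal B\times\{\|x\|_N\le K'\}$.

*Step 2: deterministic order parameters.* On $\mathcal B\times[0,K']$ define
$$\Psi_h(b,q)=L(w(b),v(b),q)+r(b)+N^{1/4}(q-q_h(b))_+,\qquad V(h)=\min\Psi_h .$$
The function $L$ is continuous, strictly convex and nondecreasing in $v$, and $v(b)$ is convex. Taking midpoints therefore gives the following stability property. For each $\epsilon>0$ there is a $\delta>0$, independent of $N$ and $h$, such that any two points with $\Psi_h\le V(h)+\delta$ have parameters $(w(b),v(b),q)$ within $\epsilon$ of each other. In particular all minimizers share one parameter triple $\theta(h)$.

We have $|\Psi_h-\Psi_{h'}|\le KN^{-1/4}|h-h'|$. So $V(h)$ and $\theta(h)$ change by $o(1)$, uniformly, when $h$ moves by at most $N^{1/8}$. By Gaussian concentration, they lie within $o_P(1)$ of their coordinatewise medians $V_N$ and $\theta_N$. Pass to a subsequence on which $\theta_N\to\theta=(w,v,q)$.

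Testing with $q=0$ and a fixed minimizer of $r$ shows that $V_N$ is bounded. The last term of $\Psi_h$ is therefore $O_P(1)$ at a minimizer $(b,q')$, and
$$q'\le q_h(b)+o_P(1)\le v(b)\sqrt{p/N}+o_P(1).\tag{A.5}$$
In particular, $v=0$ implies $q=0$, and hence $\tau=0$.

*Step 3: upper bound.* We claim that $\Phi(\mathcal K_0)\le V_N+o_P(1)$.

If $q>0$, the minimizer $b$ of $\Psi_h$ has $q_h(b)\ge q-o_P(1)$ by (A.5). Lemma A2 gives
$$\Phi'(\mathcal K_0)\le L_N(w(b),v(b),q_h(b))+r(b)\le V_N+o_P(1),$$
and (A.4) proves the claim.

If $q=0$, fix one typical realization of $h$ for each $N$. Its minimizer is a deterministic vector $b_N$ with
$$(w(b_N),v(b_N))\to(w,v),\qquad L(w,v,0)+r(b_N)\le V_N+o(1).\tag{A.6}$$
Jointly with the event times, the scores of $b_N$ have the law of $w(b_N)\mathbf y+v(b_N)\mathbf g$. Lemma A2 again proves the claim.

*Step 4: localization.* Fix $t,\epsilon>0$. Let $\mathcal K$ consist of the points of $\mathcal K_0$ with
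$$|w(b)-w|+|v(b)-v|+|\hat\Lambda_x(t)-\Lambda_\theta(t)|\ge\epsilon .$$
Suppose that $(b,x)$ is feasible for $\Phi'$, with value at most $V_N+\delta$. Put $\theta'=(w(b),v(b),q_h(b))$.

Since $\ell_N(x)\ge L_N(\theta')=L(\theta')+o_P(1)$, the point $(b,q_h(b))$ minimizes $\Psi_h$ up to $\delta+o_P(1)$. So $\theta'$ is close to $\theta$ for small $\delta$, by Step 2. Since $L(\theta')+r(b)\ge V(h)$, we also have $\ell_N(x)\le L(\theta')+\delta+o_P(1)$. Lemma A2 then makes $\hat\Lambda_x(t)$ close to $\Lambda_\theta(t)$. Therefore
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P\big(\Phi'(\mathcal K)\le V_N+\delta\big)=0 .$$
By (A.4) the same holds for $\Phi(\mathcal K)$. Together with Step 3, this shows that with probability tending to one no minimizer lies in $\mathcal K$. ∎

## Appendix B. Order parameters for ML and ridge regression

We prove Theorem 5 in the notation of Appendix A.

*Boundedness for $\eta>0$.* By (A.2) and (A.3), $\ell_N(x)\ge-1-3\|x\|_N$, while $\ell_N(0)\le0$. With probability tending to one, $\|Z\beta\|_N\le C|\beta|$ for all $\beta$. Hence
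$$\eta(p/N)|\hat\beta|^2\le1+3C|\hat\beta| .$$
This gives (B). It also shows that $w,v\to0$ as $\eta\to\infty$, uniformly over limit points.

*Boundedness for $\eta=0$ and $\zeta<1$.* Here $r=0$, and the largest value of $q_h(b)$ at given $v(b)$ is $v(b)|h|/\sqrt N$. By Step 2 and (A.5), the limit $(w,v)$ therefore minimizes
$$J(w,v)=L(w,v,\sqrt\zeta\,v)$$
over the half-disc of radius $K$. It suffices to show that the set $\{J\le J(0,0)\}$ is bounded. For large $K$, all minimizers over $\mathcal B$ are then at distance at least $1$ from its boundary, with probability tending to one. By convexity they are exactly the global minimizers.

If this set is unbounded, it contains a ray $\{a(w,v):a>0\}$ with $(w,v)\ne(0,0)$. Let $x_a$ be the minimizers along the ray, and let $x$ be a weak limit point of $x_a/a$ as $a\to\infty$. Then $\|x-\xi\|\le\sqrt\zeta\,v$. By convexity and lower semicontinuity, $\mathcal L(cx)\le\mathcal L(0)$ for all $c>0$.

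As $c\to\infty$, $c^{-1}\log R_{cx}(t)$ tends to $M(t)$, the essential supremum of $x$ on $\{T\ge t\}$. By (A.1) and Fatou's lemma, $\mathbb E[M(T)-x]\le0$. Since $M$ is monotone and $T$ has a density, $x\le M(T)$ almost surely. So $x=M(T)$, and
$$v^2+\|M(T)-wy\|^2\le\zeta v^2 .$$
This forces $v=0$ and $wy=M(T)$. As $y$ is not a function of $T$, also $w=0$, a contradiction.

*Positivity of $\tau$.* In either case suppose that $q=0$, and take $b_N$ from (A.6). For small $\epsilon>0$ the vector $b=b_N+\epsilon h/\sqrt N$ lies in $\mathcal B$ with probability tending to one. It satisfies
$$q_h(b)\to\epsilon\zeta,\qquad v(b)^2\to v^2+\epsilon^2\zeta,\qquad r(b)\le r(b_N)+C\epsilon^2+o_P(1).$$
Since $g$ is independent of $(T,y)$, we have $L(w,v',0)=L(w,0,0)+v'^2/2$. Convexity, continuity and strict decrease in $q$ give a $c>0$ such that
$$L(w,v',q')\le L(w,v',0)-cq'$$
for $q'\le1$ and bounded $v'$. Hence $V(h)\le V_N+C'\epsilon^2-c\zeta\epsilon+o_P(1)$, which is impossible for small $\epsilon$. Thus $q>0$ and $\tau>0$.

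*The remaining claims.* Let $x'$, $m'$ and $\tau'$ belong to $(w',v,q')$, with $q'>0$. Jensen's inequality for $R_x/R_{x'}$, followed by Fubini's theorem, gives
$$\mathcal L(x)\ge\mathcal L(x')+\mathbb E[m'(x-x')]$$
for all $x\in L^2$. Take for $x$ the minimizer at $(w,v,q)$, and use $q'=\tau'\|m'\|$. This yields
$$L(w,v,q)\ge L(w',v,q')+(w-w')\,\mathbb E[m'y]-(q-q')\|m'\| .\tag{B.1}$$

With $w'=S$ and $q'=q>0$, inequalities (B.1) and (3.5) show that $L(w,v,q)>L(S,v,q)$ for all $w<S$. The minimizer of $J$ has $v>0$ by the previous paragraph, so it has $w\ge S$. This completes part (i).

For part (ii), (B.1) also gives $\|m\|\ge L(w,v,q)-L(w,v,q+1)$, and this is bounded away from zero on compact sets. As $\eta\to\infty$ we have $w,v\to0$, and $q\le\sqrt\zeta\,v\to0$ by (A.5). Hence $\tau=q/\|m\|\to0$, while $S(S-w)\to S^2>0$. ∎
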